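## ON THE NEED FOR AN UPDATE CRITERION IN REDUCED BFGS METHODS WITH PIECEWISE LINE-SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilbert's piecewise line-search makes the reduced BFGS update well defined whenever the reduced gradient $g$ is nonzero. We ask what is then lost by weakening or dropping the criterion that decides when to update. Convergence is not lost. If the penalty parameter is large enough and the search paths stay in a compact set and satisfy a uniform convexity condition, some accumulation point is stationary, for every criterion and with no boundedness assumption on the matrices. Speed can be lost. Suppose that the update is skipped exactly at those essentially transversal iterations where $\|g\|\le\phi(\|c\|)$, $c$ being the constraint value, and let $\kappa=\limsup_{r\downarrow0}\ln\phi(r)/\ln r$. For runs whose search points converge to a solution satisfying the second order sufficient conditions, R-linear convergence is guaranteed if and only if $\kappa<\infty$. With a second order correction, R-superlinear convergence is guaranteed if and only if $\kappa\le1$. Without any criterion, convergence can be arbitrarily slow. The counterexamples are smooth, have three variables, and use a search with geometric extrapolation.

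**Key words.** constrained optimization, piecewise line-search, rate of convergence, reduced quasi-Newton, update criterion, Wolfe's conditions

**AMS subject classifications.** Primary, 90C53; Secondary, 49M37, 65K05, 90C30

**1. Introduction.** When a smooth strongly convex function is minimized without constraints, the BFGS method with a Wolfe line-search never has to discard a secant pair. The curvature condition makes every update well defined, and Powell [11] proved superlinear convergence from any positive definite initial matrix.

Matters are different for the problem

$$(1.1)\quad \min\{f(x):\ c(x)=0,\ x\in\Omega\},$$

where $\Omega\subset\mathbb R^n$ is open and $c$ has $m<n$ components. Reduced quasi-Newton methods take a step $t_k+r_k$, in which $t_k$ is tangent to the constraints and $r_k$ restores feasibility. They update an approximation $B_k$ of the reduced Hessian of the Lagrangian $B_*$, using the reduced displacement $\delta_k$ and the change $\gamma_k$ in the reduced gradient $g$. Near a solution $x_*$,

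$$\gamma_k\simeq B_*\delta_k+g'(x_*)r_k .$$

The last term carries no information on $B_*$ and may dominate the first. It is therefore customary to update only when an *update criterion* certifies that $r_k$ is small compared with $t_k$.

With an ordinary line-search, using every pair is not even possible, since $\gamma_k^\top\delta_k$ may be negative. The piecewise line-search (PLS) of Gilbert [6] removes this obstacle by following a broken path until reduced Wolfe conditions hold. Gilbert notes that his results allow any criterion, including the one that always updates. His convergence result assumes, however, that $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and bad pairs threaten exactly this property. How much of an update criterion is still needed once the Wolfe conditions are realized?

We first show that none is needed for convergence, under compactness and uniform convexity assumptions and with a large enough penalty parameter (Theorem 4.1). The curvature condition limits the harm done by a bad pair, and the negative term of the BFGS formula absorbs it.

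Next, consider runs whose search points converge to a solution satisfying the second order sufficient conditions. Suppose that updates are skipped only at iterations that are essentially transversal, in the sense of (3.9). The speed is then controlled by how close to the manifold $g=0$ an update is permitted at such iterations (Theorem 5.1 and Corollary 6.3).

- Requiring $\|g_k\|\ge\|c_k\|^\kappa$, with $\kappa$ as large as one likes, gives R-linear convergence.
- Requiring $\|g_k\|\ge\|c_k\|^{1+o(1)}$ gives R-superlinear convergence, if a second order correction is used against the Maratos effect.
- Neither requirement can be weakened, and with no requirement the convergence can be arbitrarily slow.

Thus a superlinear rate survives infinitely many updates in which the cross term exceeds $B_*\delta_k$ by an unbounded factor.

The closest earlier results rely on excluding such pairs. Nocedal and Overton [10] and Gilbert [4] introduced criteria under which $\|r_k\|/\|t_k\|\to0$ along the updates. Byrd and Nocedal [3] extended Powell's theory to reduced methods, for pairs that obey the same uniform bounds as in strongly convex minimization. Xie and Byrd [16] proved global and R-linear convergence for the Nocedal–Overton criterion and for an improved one. Biegler, Nocedal, and Schmid [1] combine a criterion with an estimate of the cross term. For the Coleman–Conn variant with a PLS, Gilbert [5] proved Q-superlinear convergence of convergent runs. That conclusion is stronger than ours, but it uses a criterion of the restrictive kind. The recent complexity bounds for BFGS [7, 13] and their extension to linear constraints [8] concern unconstrained or feasible iterates, for which there is no cross term. We know of no earlier necessary and sufficient condition on a criterion.

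Several tools are borrowed. Section 4 uses Powell's trace and determinant argument in the form given by Byrd and Nocedal [2]. Section 5 needs potentials that grow only logarithmically with $B_k$. Rodomanov and Nesterov [14] showed the value of log-determinant potentials for BFGS, and our function $\Phi$ is, up to normalization, the divergence studied by Sra [15]. The slow phase in section 6 is a relative of Powell's quadratic example [12]. Joining BFGS cycles by flat perturbations of a quadratic is a device also used by Xu and Hu [17].

Sections 2 and 3 fix the notation and the algorithm. Section 4 treats convergence, section 5 its speed, and section 6 the counterexamples.

**2. Hypotheses and notation.** The functions $f$ and $c$ are of class $C^2$, and $A(x)=c'(x)$ is surjective on $\Omega$. We are given $C^1$ maps $A^-$ and $Z^-$, where $A^-(x)$ is a right inverse of $A(x)$ and the columns of $Z^-(x)$ are a basis of its null space. We set

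$$g(x)=Z^-(x)^\top\nabla f(x),\qquad \lambda(x)=-A^-(x)^\top\nabla f(x),\qquad \Theta(x)=f(x)+\sigma\|c(x)\|.$$

The norm on $\mathbb R^m$ is arbitrary, with dual norm $\|\cdot\|_D$. The other norms are Euclidean.

A point is *stationary* if $c$ and $g$ vanish there. For a stationary point $x_*$, let $\lambda_*=\lambda(x_*)$, $\ell=f+\lambda_*^\top c$, and $L_*=\nabla^2\ell(x_*)$. We call $x_*$ a *regular solution* if $B_*=Z^-(x_*)^\top L_*Z^-(x_*)$ is positive definite. Since $g=(Z^-)^\top\nabla\ell$, we have $g'(x_*)=Z^-(x_*)^\top L_*$. Hence $(c,g)$ is a local diffeomorphism at a regular solution.

The letter $C$ denotes positive constants independent of the iteration, and $u\asymp v$ means $C^{-1}v\le u\le Cv$. We often drop the iteration index $k$ and write $+$ for $k+1$.

**3. The search algorithm.** Fix $\omega_1\in(0,\frac12)$, $\omega_2\in(0,1)$, $\beta\in(0,\frac12]$, $\underline\tau\in(0,1]$, and $\sigma>\bar\sigma>0$. Given a nonstationary iterate $x=x_k$ and a positive definite matrix $B=B_k$, put

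$$h=-B^{-1}g,\qquad t=Z^-(x)h,\qquad q=-g^\top h,\qquad b=q/\|h\|^2,$$

with $b=1$ if $h=0$. The search generates *nodes* $x^0=x,x^1,\dots,x^{i_k}=x_+$. We write $g^i=g(x^i)$ and $c^i=c(x^i)$.

STAGE $i$ OF THE SEARCH.

1. Choose $\tau^i\ge\underline\tau$, with $\tau^0=1$, and set $d^i=\tau^iZ^-(x^i)h-A^-(x^i)c^i$.
2. Starting from $a^i=1$, multiply $a^i$ by factors in $[\beta,1-\beta]$ until $x^{i+1}=x^i+a^id^i$ lies in $\Omega$ and
$$(3.1)\quad \Theta(x^{i+1})\le\Theta(x^i)+\omega_1a^i\,\Theta'(x^i;d^i).$$
3. If $i=0$ and either $g=0$ or the update criterion fails, stop with $x_+=x^1$ and $B_+=B$. The update is *skipped*.
4. If $(g^{i+1})^\top h\ge-\omega_2q$, stop with $x_+=x^{i+1}$ and update $B$. Otherwise go to stage $i+1$.

With $s=\sum_i\tau^ia^i$, $\delta=sh$, and $\gamma=g_+-g$, the BFGS update reads

$$(3.2)\quad B_+=\tilde B+\frac{\gamma\gamma^\top}{\gamma^\top\delta},\qquad \tilde B=B-\frac{gg^\top}{q}.$$

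The matrix $\tilde B$ is positive semidefinite and $\tilde Bh=0$. This is the algorithm of [6] with unit first trials and the option $\rho_k^i=1$, as in the experiments reported there.

We also allow a second order correction of the usual kind [9]. In the *corrected algorithm*, if $x+d^0\in\Omega$ is rejected and $\|t\|^3\le q$, the point

$$\hat x=x+d^0-A^-(x)c(x+d^0)$$

is tried before backtracking. It becomes $x^1$, with $a^0=1$, if it lies in $\Omega$ and satisfies (3.1). Unless stated otherwise, the results hold with or without correction.

A *run* is an infinite sequence of iterations such that $\sigma\ge\|\lambda(x_k^i)\|_D+\bar\sigma$ at every node. Keeping $\sigma$ fixed is a small restriction: if $\lambda$ is bounded on the nodes, the rule [6, (4.2)] produces this situation after finitely many iterations.

Let $\mathcal U$ be the set of iterations with an update. Put $M=\|\gamma\|^2/\gamma^\top\delta$ on $\mathcal U$ and $M=0$ elsewhere, and let $R=\sum_ia^i\|c^i\|$. By [6, (3.26)],

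$$(3.3)\quad \Theta'(x^i;d^i)=\tau^i(g^i)^\top h+\lambda(x^i)^\top c^i-\sigma\|c^i\|\le\tau^i(g^i)^\top h-\bar\sigma\|c^i\|.$$

Since $(g^i)^\top h\le-\omega_2q$ for $i<i_k$, we get

$$(3.4)\quad \Theta(x)-\Theta(x_+)\ge C^{-1}(sq+R)\ge C^{-1}a^0(q+\|c\|).$$

On $\mathcal U$, step 4 and the determinant formula for the BFGS update give

$$(3.5)\quad \gamma^\top\delta\ge(1-\omega_2)sq,\qquad \frac{\det B}{\det B_+}=\frac{b\|\delta\|^2}{\gamma^\top\delta}\le\frac{s}{1-\omega_2}.$$

The function $\psi=\operatorname{tr}B-\ln\det B$ satisfies $\psi\ge\max(1,\|B\|/2)$ and, on $\mathcal U$,

$$(3.6)\quad \psi_+-\psi=M-\frac{\|g\|^2}{q}+\ln\frac{\det B}{\det B_+}.$$

LEMMA 3.1. *Suppose that the nodes remain in a compact subset of $\Omega$. Then*

$$(3.7)\quad a^i\ge C^{-1}\min\Big\{1,\ \frac1{\|d^i\|},\ \frac{|\Theta'(x^i;d^i)|}{\|d^i\|^2}\Big\},$$

*and $a^0=1$ whenever $\|d^0\|^2/\|c\|$ is small enough. If $h\ne0$, then*

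$$(3.8)\quad \tau^ia^i\ge C^{-1}\min\{\tau^i,\ |(g^i)^\top h|/\|h\|^2\}.$$

*In particular, $a^0\ge C^{-1}\min(1,b)$.*

*Proof.* If $a\le1$ and $a\|d^i\|$ is below a fixed threshold, then $x^i+ad^i\in\Omega$ and

$$\Theta(x^i+ad^i)\le\Theta(x^i)+a\Theta'(x^i;d^i)+Ca^2\|d^i\|^2.$$

With (3.3), this gives the first two claims. For (3.8), insert (3.3) and $\|d^i\|\le C(\tau^i\|h\|+\|c^i\|)$ in (3.7), and use the boundedness of $g^i$ and $c^i$. $\square$

By (3.8), the stages of a given search decrease $\Theta$ by amounts bounded away from zero. Hence a search whose nodes stay in a compact subset of $\Omega$ terminates.

We call an iteration *essentially transversal*, and write $k\in\mathcal T$, if

$$(3.9)\quad \max(\|g_k\|,\|t_k\|)\le\|c_k\|^{2/3}.$$

Given $\phi:(0,\infty)\to[0,\infty)$, the *criterion $\phi$* skips the update exactly when $k\in\mathcal T$ and $\|g_k\|\le\phi(\|c_k\|)$. With $\phi=0$, the matrix is updated whenever $g_k\neq0$.

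**4. Convergence result.** In this section the criterion is arbitrary. At $y=x_k^i$, condition (4.1) below expresses the uniform convexity of $f$ along the longitudinal guiding paths $\dot x=Z^-(x)v$ of [6].

THEOREM 4.1. *Consider a run whose segments $[x_k^i,\,x_k^i+a_k^id_k^i]$ lie in a compact set $K\subset\Omega$. Suppose that, for some $\mu>0$ and every point $y$ of each such segment,*

$$(4.1)\quad v^\top g'(y)Z^-(x_k^i)v\ge\mu\|v\|^2\qquad\forall v\in\mathbb R^{n-m}.$$

*Then $\liminf(\|g_k\|+\|c_k\|)=0$. If, in addition, $x_*$ is both the only stationary point in $K$ and the only minimizer of $\Theta$ on $K$, then all the nodes converge to $x_*$.*

*Proof.* By (3.4), $sq+R\to0$. Also $R\le Cs$, because $\tau^i\ge\underline\tau$.

*Step 1: the pairs.* Along the corrected iterations $a^0=1$, so $q$, $c$, and $t$ tend to zero. The correction therefore has length $O(\|d^0\|^2)=o(\|\delta\|+R)$. Integrating $g'$ along the path gives, for large $k$,

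$$\|\gamma\|\le C(\|\delta\|+R),\qquad \gamma^\top\delta\ge\tfrac\mu2\|\delta\|^2-CR\|\delta\|.$$

Take $C_1$ large and $k\in\mathcal U$. If $\|\delta\|\ge C_1R$, then $\gamma^\top\delta\ge\frac\mu4\|\delta\|^2$. Since $\gamma$ is bounded,

$$(4.2)\quad M\le C\quad\text{and}\quad\|\delta\|\le C.$$

Otherwise $\|\gamma\|\le CR$, and (3.5) together with $R\le Cs$ gives

$$(4.3)\quad M\le CR/q\quad\text{and}\quad\|h\|\le C.$$

*Step 2: the updates.* Suppose that $\|g_k\|+\|c_k\|\ge2\epsilon>0$ for all $k$. We show that $\psi_+-\psi\to-\infty$ along $\mathcal U$.

Along the iterations with $\|c\|\ge\epsilon$, we have $a^0\le R/\epsilon\to0$, so $\|h\|\to\infty$ by (3.7). Then (4.2) holds and $s=\|\delta\|/\|h\|\to0$. By (3.5) and (3.6), $\psi_+-\psi\le C+\ln s\to-\infty$.

Along the other iterations, $\|g\|\ge\epsilon$, and eventually $M\le C+\epsilon^2/(2q)$ by (4.2) and (4.3). Hence

$$\psi_+-\psi\le C+\ln(sq)+\Big(\ln\frac1q-\frac{\epsilon^2}{2q}\Big)\le C+\ln(sq)\to-\infty.$$

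*Step 3: the contradiction.* As $\psi\ge1$, the set $\mathcal U$ is finite. Then $h$ is bounded and $q+\|c\|$ is bounded away from zero. By (3.7) so is $a^0$, which contradicts (3.4).

Under the additional hypothesis, a subsequence converges to $x_*$. The values of $\Theta$ at the nodes then decrease to $\min_K\Theta$, and the last claim follows. $\square$

Condition (4.1) holds when $c$ is affine, $Z^-$ is constant, and $f$ is strongly convex. All the hypotheses also hold when $\Omega$ is a small ball centered at a regular solution and $x_1$ is close to its center, whatever $B_1$ is.

**5. Speed of convergence.** Define the *exponent* $\kappa\in[1,\infty]$ of a run as the infimum of the numbers $\kappa'\ge1$ such that

$$\|g_k\|\ge\|c_k\|^{\kappa'}\quad\text{for all large }k\in\mathcal T\cap\mathcal U.$$

An iteration may linearize the constraints several times, so we also consider the total number of stages $n_k=\sum_{j<k}i_j$. We say that the search *extrapolates geometrically* if $\ln\tau_k^i\ge\epsilon i$ for some $\epsilon>0$ and all $i$ and $k$.

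THEOREM 5.1. *Consider a run whose nodes converge to a regular solution $x_*$ and in which, for large $k$, updates are skipped only when $k\in\mathcal T$.*

(i) *If $\kappa<\infty$, then $\limsup\|x_k-x_*\|^{1/k}<1$.*

(ii) *If $\kappa=1$ and the algorithm is the corrected one, then $\|x_k-x_*\|^{1/k}\to0$.*

*If the search extrapolates geometrically, both conclusions hold with $1/n_k$ in place of $1/k$.*

The hypotheses in the first sentence of the theorem are in force throughout this section. All estimates are for large $k$.

Replacing $Z^-$ by $Z^-B_*^{-1/2}$ and $B_k$ by $B_*^{-1/2}B_kB_*^{-1/2}$ preserves the nodes, $t$, and $q$, and changes $\|g\|$ by a bounded factor. We may therefore assume that $B_*=I$, keeping the original set $\mathcal T$. Put

$$p=\sigma\|c\|-\lambda_*^\top c\asymp\|c\|,\qquad \Delta=\Theta(x)-\Theta(x_*),\qquad z=\ln(1/\Delta).$$

We have $\Theta=\ell+p$, and Taylor's formula gives $\ell(x)-\ell(x_*)=\frac12\|g\|^2+o(\|g\|^2+\|c\|)$. Thus

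$$(5.1)\quad \Delta\asymp\|g\|^2+\|c\|,\qquad \|x-x_*\|\le Ce^{-z/2}.$$

The sequence $z_k$ increases to infinity. We must show that $k=O(z_k)$ in case (i) and $k=o(z_k)$ in case (ii).

**5.1. One search.** A whole search behaves much like a single step on a quadratic. Let $\eta=\gamma-\delta$.

LEMMA 5.2. *The following estimates hold.*

(a) $\|\eta\|\le o(\|\delta\|)+C\min(1,s)\|c\|$.

(b) $\Delta_+-\Delta=g^\top\delta+\frac12\|\delta\|^2+p_+-p+o(\|\delta\|^2+\|c\|)$.

(c) $\|\delta\|^2\le C(b^2\|h\|^2+\|c\|)$.

(d) *If $a^0=1$, then $\|c_+\|\le C(\|\delta\|^2+\|c\|^2)$ and $\|\delta\|\le C((1+b)\|h\|+\|c\|)$.*

*Proof.* Let $l^i=\tau^ia^i\|h\|$, $r^i=a^i\|c^i\|$, and $s^i=\sum_{j<i}\tau^ja^j$. We have $l^i+r^i\asymp\|a^id^i\|\to0$ uniformly in $i$. For a corrected stage this follows from $\|t\|^3\le q\le C\|g\|\|t\|$. The correction itself has length $O((l^0+r^0)^2)$ and is absorbed in the remainders below. Taylor's formula gives

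$$(5.2)\quad \|c^{i+1}\|\le\|c^i\|-r^i+C(l^i+r^i)^2\le\|c^i\|-\tfrac12r^i+C(l^i)^2,$$

$$(5.3)\quad g^{i+1}-g^i=\tau^ia^ih+o(l^i)+O(r^i).$$

The sum $\Sigma=\sum_i(l^i)^2$ is at most $\|\delta\|^2$ and is $o(\|\delta\|)$. By (5.2), both $R$ and $\max_i\|c^i\|$ are at most $C(\|c\|+\Sigma)$. Since also $R\le s\max_i\|c^i\|/\underline\tau$,

$$R\le C\min(1,s)(\|c\|+\Sigma).$$

Summing (5.3) gives $g^i=g+s^ih+o(\|\delta\|)+O(R)$. This proves (a), which in turn implies $\delta\to0$.

Since $\nabla\ell(x^i)\to0$ and $Z^-(x^i)^\top\nabla\ell(x^i)=g^i$,

$$\ell(x^{i+1})-\ell(x^i)=\tau^ia^i(g^i)^\top h+\tfrac12(l^i)^2+o((l^i)^2+r^i).$$

The sum over $i$ is $g^\top\delta+\frac12\|\delta\|^2+o(\|\delta\|^2+R)$, which proves (b). Estimate (c) follows from (b), $\Delta_+\le\Delta$, and $g^\top\delta=-b\|h\|\|\delta\|$.

If $a^0=1$, then $\|c^1\|\le C(\|h\|^2+\|c\|^2)$ and $\|h\|\le\|\delta\|$, so (5.2) gives the first part of (d). The preceding arguments apply to any sequence of consecutive stages. Applied to the path starting at $x^1$, they give, for $h\neq0$,

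$$\|\delta-h\|^2\le C\big(|(g^1)^\top h|^2/\|h\|^2+\|c^1\|\big).$$

As $g^1=g+O(\|h\|+\|c\|)$, the second part of (d) follows. $\square$

Call an iteration *short* if $\max(1,s)\|t\|\le\|c\|^{2/3}$, and *long* otherwise. Iterations without update are short. By Lemma 3.1, $\|t\|\le\|c\|^{2/3}$ implies $a^0=1$, hence $s\ge1$.

At a long iteration,

$$(5.4)\quad \eta=o(\|\delta\|),\qquad M=1+o(1),\qquad \|c\|=o((1+b)\|h\|).$$

The first two relations follow from (a). The third is clear if $\|t\|>\|c\|^{2/3}$ and follows from (d) otherwise.

At a short iteration, $\|\delta\|\le C\|c\|^{2/3}$ and

$$(5.5)\quad \|\gamma\|^2+\|c_+\|+(1+M)q\le C\|c\|^{4/3}.$$

The first two terms are bounded by (a) and (d). The last is bounded by (3.5) if there is an update, and by (3.9) if there is none.

Finally, call an update *spoiled* if $\|\eta\|>\frac12\|\delta\|$. The iteration is then short, and (a), (d), and (3.5) give

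$$(5.6)\quad \|\delta\|+\|\gamma\|\le C\|c\|,\qquad \|c_+\|\le C\|c\|^2,\qquad s+M+1/b\le C\|c\|^2/q.$$

An unspoiled update satisfies

$$(5.7)\quad M\le9/2,\qquad \det B/\det B_+\le2b.$$

**5.2. The size of a spoiled update.** Set $\chi=1+\|c\|^2/q$ on $\mathcal U$ and $\chi=1$ elsewhere. By (5.6) and (5.7), $1+M\le C\chi$.

LEMMA 5.3. *If $\kappa<\infty$, then $\ln\chi\le(4(\kappa-1)+o(1))z$ at the short iterations.*

*Proof.* A short iteration with $\|g\|\le\|c\|$ belongs to $\mathcal T$ and has $\Delta\asymp\|c\|$. Hence, at every short iteration in $\mathcal U$,

$$(5.8)\quad G:=1+\|c\|^2/\|g\|^2\le e^{(2(\kappa-1)+o(1))z}.$$

Moreover $\chi\le2\psi G$, because $q\ge\|g\|^2/\|B\|$. It therefore suffices to show that $\psi e^{-\nu z}$ is bounded for each $\nu>2(\kappa-1)$.

Call a spoiled update *critical* if $\|g\|\le C_0\|c\|$. By (5.6), we can choose $C_0$ so that the other spoiled updates satisfy $s+M\le\|g\|^2/(2q)$.

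At a critical update, (5.1) and (5.6) give $\Delta_+\le C\Delta^2$, so $z_+-z\ge z-C$. Also $\psi_+\le\psi+C\chi\le C\psi G$. By (5.8), $\psi e^{-\nu z}$ does not increase. The same is true when the update is skipped.

At any other update, (3.5) and (3.6) give

$$\psi_+-\psi\le C-\frac{\|g\|^2}{2q}+\ln s\le C+\ln\frac{sq}{\|g\|^2}.$$

We also have $\psi_+-\psi\le C+\ln a^0$. For a spoiled update, this follows from the last display, since $a^0=1$ and $sq\le\|g\|^2$. For an unspoiled one, (5.7) and $\|g\|^2/q\ge b$ give $\psi_+-\psi\le C-b+\ln b$, and Lemma 3.1 applies. Now, by (3.4) and (5.1),

$$\min\Big\{\frac{sq}{\|g\|^2},a^0\Big\}\le\frac{sq+a^0\|c\|}{\|g\|^2+\|c\|}\le C\,\frac{\Delta-\Delta_+}{\Delta}\le C(z_+-z).$$

Since $C+\ln y\le e^Cy$, we obtain $\psi_+-\psi\le C(z_+-z)$. Thus $\psi e^{-\nu z}$ increases by at most $C(z_+-z)e^{-\nu z_+}$, and these quantities have a finite sum. $\square$

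**5.3. Logarithmic potentials.** A spoiled update may increase $\psi$ by a power of $1/\Delta$, so $\psi$ is too coarse to give a rate. We use instead

$$\Phi=2\ln\det(I+B)-\ln\det B\ge0$$

and, for $\Lambda\ge1$,

$$W(\Lambda)=\det(I+B/\Lambda)\Big(\tfrac12g^\top(I+B/\Lambda)^{-1}g+p\Big).$$

The second factor is a version of $\Delta$ that discounts the directions in which $B$ is much larger than $\Lambda$. In an eigenbasis of $B$, one sees that $W$ is a polynomial in $1/\Lambda$ with nonnegative coefficients. Hence

$$(5.9)\quad W\text{ is nonincreasing in }\Lambda,\qquad W(\Lambda)\ge\tfrac12\|g\|^2+p\ge\Delta/C.$$

On $\mathcal U$, define

$$\vartheta=1-\frac{g^\top(I+B)^{-1}g}{q}=\frac{h^\top B(I+B)^{-1}h}{h^\top Bh},\qquad \pi=4b\vartheta^2,$$

and set $\pi=1$ elsewhere. Jensen's inequality gives $\vartheta\le1/(1+b)$. Thus, on $\mathcal U$,

$$(5.10)\quad 0<\pi\le4b/(1+b)^2\le1.$$

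LEMMA 5.4. *Uniformly in $\Lambda\ge1$, long iterations satisfy*

$$(5.11)\quad \Phi_+-\Phi\le\ln\pi+o(1),\qquad \frac{W_+(\Lambda)}{W(\Lambda)}\le1+\frac1\Lambda+o(1),$$

*and short iterations satisfy*

$$(5.12)\quad \Phi_+-\Phi\le\ln\pi+4\ln\chi+C,$$

$$(5.13)\quad \frac{W_+(\Lambda)}{W(\Lambda)}\le C\Big(1+\frac M\Lambda\Big)\min\Big\{1,\ \Big(1+\frac{\Lambda}{1+M}\Big)e^{-z/3}\Big\}.$$

*Proof.* Let $D=\det(I+B/\Lambda)$ and $N=g^\top(I+B/\Lambda)^{-1}g$. For $k\in\mathcal U$, let $S=(I+\tilde B/\Lambda)^{-1}$, $\tilde D=1/\det S$, and $\tilde N=g^\top Sg$. Then $0\prec S\preceq I$ and $Sh=h$. The rank-one formulas applied to (3.2) give

$$(5.14)\quad \tilde D=\Big(1-\frac N{\Lambda q}\Big)D,\qquad \tilde D\tilde N=DN,\qquad D_+\le\Big(1+\frac M\Lambda\Big)\tilde D,\qquad N_+\le g_+^\top Sg_+.$$

With $\Lambda=1$, we get $\Phi_+-\Phi\le2\ln((1+M)\vartheta)+\ln(\det B/\det B_+)$. Both estimates of $\Phi$ now follow from (3.5), (5.4), (5.6), and (5.7).

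Consider a long iteration. Since $Sh=h$, we have $\tilde N\ge b^2\|h\|^2$, so $\|\delta\|^2\le C(\tilde N+p)$ by Lemma 5.2(c). Using (5.4) and Lemma 5.2(b),

$$\begin{aligned}\tfrac12g_+^\top Sg_++p_+&=\tfrac12\tilde N+g^\top\delta+\tfrac12\|\delta\|^2+p_++o(\tilde N+p)\\&=\tfrac12\tilde N+p+(\Delta_+-\Delta)+o(\tilde N+p).\end{aligned}$$

As $\Delta_+\le\Delta$ and $\tilde D(\frac12\tilde N+p)\le W$, this proves (5.11).

At a short iteration with an update, (5.5) and (5.14) give

$$W_+\le C(1+M/\Lambda)D(N+\|c\|^{4/3}).$$

Without an update, the same bound follows directly from (5.5). It remains to use $W\ge C^{-1}D(N+\|c\|)$, $\|c\|\le Ce^{-z}$, and $N\le\Lambda q\le C\Lambda\|c\|^{4/3}/(1+M)$. $\square$

At a long iteration, either the matrix improves or the direction is good. To express this, let $\theta\in(0,1]$ and $\Gamma>0$, and put

$$U=\det(I+B)\big(g^\top(I+B)^{-1}g+\theta p\big),\qquad V=\ln U+\Gamma\Phi.$$

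Note that $\theta W(1)\le U\le2W(1)$.

LEMMA 5.5. *There are $\rho>0$, $\theta$, and $\Gamma$ such that $V_+-V\le-\rho$ at all long iterations of large index. For the corrected algorithm, such $\theta$ and $\Gamma$ exist for every $\rho>0$.*

*Proof.* We use the notation of the preceding proof with $\Lambda=1$.

*Step 1.* Consider a subsequence of long iterations along which $\pi\to1$. By (5.10), $b\to1$ and $\vartheta\to\frac12$. Hence $D_+\le(1+o(1))D$, $N\sim\frac12\|h\|^2$, and $\tilde N\sim\|h\|^2$.

Write $g=-bh+w$, so that $w\perp h$. Then

$$w^\top(I+B_+)^{-1}w\le w^\top Sw=\tilde N-b^2\|h\|^2=o(\|h\|^2).$$

The secant equation and (5.4) give $(I+B_+)^{-1}h=h/2+o(\|h\|)$. Since $g_+=(s-b)h+w+\eta$,

$$(5.15)\quad N_+=\tfrac12(s-b)^2\|h\|^2+o(\|h\|^2+\|\delta\|^2).$$

By Lemma 5.2(b) and (c), this implies $N_++p_+=N+p+\Delta_+-\Delta+o(N+p)$. By (3.4) and Lemma 3.1, $\Delta-\Delta_+\ge C^{-1}(N+p)$. So, for $\theta=1$ and some $\rho>0$ independent of the subsequence,

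$$(5.16)\quad \limsup U_+/U\le e^{-3\rho}.$$

*Step 2.* Consider such a subsequence for the corrected algorithm. As $b\|h\|\le\|g\|\to0$, eventually $\|t\|^3\le q$. We have $c(\hat x)=o(\|d^0\|^2)$ and, by (5.4), $\|c\|=o(\|h\|)$. Expanding $\ell$ as in Lemma 5.2,

$$\Theta(\hat x)-\Theta(x)=-\tfrac12q-p+o(q+p),\qquad \Theta'(x;d^0)=-q-p+o(p).$$

Since $\omega_1<\frac12$, either $x+d^0$ or $\hat x$ is accepted. By (5.3), $(g^1)^\top h=o(q)$, so the search stops with $s=1$. Then $N_+=o(N)$ by (5.15), and $p_+\le CN$ by Lemma 5.2(d). Thus $\limsup U_+/U\le C\theta$, with $C$ independent of $\theta$ and of the subsequence. For small $\theta$, (5.16) holds with any prescribed $\rho$.

*Step 3.* Because (5.16) holds along every such subsequence, there is $\epsilon\in(0,1)$ such that $U_+\le e^{-2\rho}U$ at all long iterations of large index with $\pi\ge1-\epsilon$. At the other long iterations, $U_+\le5U/\theta$ by (5.11). Choose $\Gamma$ with $\ln(5/\theta)+\Gamma\ln(1-\epsilon)\le-2\rho$, and use the first estimate in (5.11). $\square$

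**5.4. Proof of Theorem 5.1.** Let $\Sigma_k$ be the sum of the $z_j$ over the short iterations $j<k$, starting from a fixed large index. At a short iteration, (5.12) and (5.13) give

$$(5.17)\quad V_+-V\le(4\Gamma+1)\ln\chi-z/3+C.$$

Also $V\ge-z-C$ by (5.9). These constants depend on $\theta$ and $\Gamma$.

*Step 1: statement* (ii). Fix any $\rho>0$ and take $\theta,\Gamma$ from Lemma 5.5. By Lemma 5.3, $\ln\chi=o(z)$, so the right-hand side of (5.17) is eventually below $-\rho-z/4$. Summing over all iterations,

$$\rho k+\Sigma_k/4\le z_k+C_\rho.$$

Hence $k=o(z_k)$ and $\Sigma_k=O(z_k)$.

*Step 2: statement* (i). Now $V$ may increase at a short iteration. We compensate with $W$ at a scale just above $M$, where (5.13) shows a gain.

Take $\rho,\theta,\Gamma$ from Lemma 5.5. By Lemma 5.3 and (5.17), there is an integer $J\ge1$ such that $1+M\le e^{Jz/6}$ and $V_+-V\le Jz$ at the short iterations. For $1\le j\le J$, let

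$$\Lambda_j=e^{jz/6},\qquad w_j=\ln W(\Lambda_j).$$

The scales grow with $k$. By (5.9), the increment of $w_j$ is therefore at most $\ln(W_+(\Lambda_j)/W(\Lambda_j))$. At a long iteration, this is at most $o(1)$.

At a short iteration, let $j_0\ge1$ be the first index with $\Lambda_{j_0}\ge1+M$. Then $\Lambda_{j_0}\le(1+M)e^{z/6}$. By (5.13), the increment of $w_j$ is at most

$$Jz\ \text{ if }j<j_0,\qquad -z/7\ \text{ if }j=j_0,\qquad C\ \text{ if }j>j_0.$$

Define weights recursively by $\nu_j=7+7J(1+\nu_1+\dots+\nu_{j-1})$. The function $V+\sum_j\nu_jw_j$ decreases by at least $\rho/2$ at long iterations and by at least $z-C$ at short ones. By (5.9), it is bounded below by $-Cz$. Hence $k+\Sigma_k=O(z_k)$.

*Step 3: the number of stages.* Assume geometric extrapolation. We first show that, on $\mathcal U$,

$$(5.18)\quad i_k\le C\big(1+|\ln b|+\ln(1+\|c\|/\|h\|)\big).$$

Let $i=i_k-1\ge1$ and $Y=b+\|c\|/\|h\|$, and use the notation of the proof of Lemma 5.2. Since $(g^i)^\top h<0$, estimate (a) for the path ending at $x^i$ gives $s^i\le CY$. Then (5.2) gives $\|c^j\|\le CY\|h\|$ for $j\le i$.

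Fix a large constant $C_1$. After at most $C(1+\ln(1+Y))$ stages, $\tau^j\ge C_1Y$. From then on $r^j\le Cl^j/C_1$, and (5.3) gives $(g^{j+1}-g^j)^\top h\ge\frac12\tau^ja^j\|h\|^2$. With $y^j=b+s^i-s^j\le CY$, it follows that

$$-(g^j)^\top h\ge\omega_2q+\tfrac12(s^i-s^j)\|h\|^2\ge C^{-1}y^j\|h\|^2.$$

By (3.8), $y^j-y^{j+1}=\tau^ja^j\ge C^{-1}y^j$ for these $j<i$. So $y^j$ decreases geometrically to $y^i=b$, which proves (5.18).

By (5.10), $|\ln b|\le\ln(4/\pi)$. The ratio $\|c\|/\|h\|$ is at most $1+b$ at long iterations, by (5.4), and at most $\sqrt{b\chi}$ at short ones. We sum (5.18) and bound $\sum\ln(1/\pi_j)$ by (5.11), (5.12), and $\Phi\ge0$. This gives

$$n_k\le C\Big(k+\sum_{j<k,\ j\text{ short}}\ln\chi_j\Big).$$

By Lemma 5.3 and the bounds on $k$ and $\Sigma_k$, the right-hand side is $O(z_k)$ in case (i) and $o(z_k)$ in case (ii). $\square$

**6. Slow runs.** We now show that the conditions on $\kappa$ are sharp. Fix

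$$T>\max\{1/(1-\omega_2),\ 1+1/\omega_2^2\}.$$

Throughout this section, the search backtracks by halving, and the partial sums of its factors $\tau^0,\tau^1,\dots$ are the powers $1,T,T^2,\dots$. It thus extrapolates geometrically. The constants $C$ depend only on the parameters of the search.

**6.1. One cycle.** Our *model* is the algorithm applied without constraints to $\frac12\|g\|^2$, $g\in\mathbb R^2$. The exact step-size is then $b$. A trial that does not pass the line minimizer satisfies (3.1) strictly, and the curvature test reads $s\ge(1-\omega_2)b$. Therefore

$$(6.1)\quad b\in I_j:=[T^j,\ T^j/(1-\omega_2)]\quad\Longrightarrow\quad s=T^j.$$

Write $D=\det B$ and $g=-bh+w$, with $w\perp h$. The Cayley–Hamilton theorem gives

$$\nu:=\|w\|^2/\|h\|^2=b\operatorname{tr}B-D-b^2.$$

The matrix $B_+$ has the eigenvalue $1$ along $h$ and the eigenvalue $D_+=D/b$ on the orthogonal line. Since $g_+=(s-b)h+w$, we have, when $\nu>0$,

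$$(6.2)\quad b_+=\frac{(b-s)^2+\nu/D_+}{(b-s)^2+\nu/D_+^2},\qquad 1\le\frac{\|g\|^2}{\|g_+\|^2}\le1+\frac{b^2}{\nu}.$$

If $B$ has the eigenvalue $1$, as it does after one iteration, then

$$(6.3)\quad \nu=b(b-1)(D_+-1).$$

We start the model with a spoiled update. Fix $\bar b$ at the midpoint of $I_0$, and let $\mathbf e=(1,0)$. Let $B_0(\xi)$ be a symmetric matrix depending continuously on $\xi\ge2$, with $\|B_0(\xi)-I\|\le\xi^{-2}$. Put

$$(6.4)\quad g_0=-\frac{(\xi^{-1},1)}{\bar b\,\xi^5},\qquad \delta_0=-B_0^{-1}g_0,\qquad \gamma_0=\delta_0+\mathbf e,\qquad g_1=g_0+\gamma_0,$$

and let $B_1$ be the BFGS update of $B_0$ with this pair.

LEMMA 6.1. *For every $X$ above a threshold independent of the map $B_0$, there is $\xi\in[X/(2T),X]$ such that $X^{-6}<\|g_0\|\le1$, $g_1^\top\delta_0>0$, and the model started from $(g_1,B_1)$ has the following properties.*

(i) *Its first $N\ge C^{-1}\ln X$ iterates satisfy $\frac12\le\|g_l\|\le2$.*

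(ii) *It reaches $g=0$ after finitely many iterations, with final matrix $I$.*

(iii) *The first trial of each search is accepted, and all trial points have norm at most $C$.*

*Proof. Step 1: the first two iterations.* The asymptotics below are for $\xi\to\infty$ and are uniform in the map $B_0$. Take suitably oriented orthogonal axes with the first along $\delta_0$, and take $\|\delta_0\|$ as unit of length. Then

$$\delta_0=(1,0),\qquad g_0=(-1,0)+o(1),\qquad \gamma_0=\alpha(1,\xi'),\qquad \tilde B_0=\operatorname{diag}(0,\mu),$$

where $\alpha\sim\bar b\xi^4$, $\xi'\sim\xi$, and $\mu\to1$. In particular $g_1^\top\delta_0>0$. Moreover $D_1\sim\bar b\xi^4$, $\operatorname{tr}B_1\sim\bar b\xi^6$, and

$$B_1^{-1}=\frac1\alpha\begin{pmatrix}1&0\\0&0\end{pmatrix}+\frac1\mu\begin{pmatrix}\xi'^2&-\xi'\\-\xi'&1\end{pmatrix}.$$

Hence $\|h_1\|=\|\delta_0+B_1^{-1}g_0\|\sim\xi^2$ and $q_1=\alpha+O(\xi^2)$. It follows that $b_1\to\bar b$, $s_1=1$, $\nu_1\sim\bar b^2\xi^6$, and $D_2\sim\xi^4$. By (6.2),

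$$b_2\sim\frac{\bar b^2\xi^2}{(\bar b-1)^2},\qquad D_3\asymp\xi^2.$$

So, for large $X$, the continuous function $b_2$ maps some compact interval $\Xi_2\subset[X/(2T),X]$ onto some $I_j$ with $j\ge1$. From now on we use the original unit of length, in which the bounds on $\|g_0\|$ follow from (6.4).

*Step 2: the slow phase.* Let $\bar T=T/(1-\omega_2)$, so that $I_1=[T,\bar T]$, and let $N=\lfloor\ln X/\ln\bar T\rfloor$. We construct compact intervals $\Xi_2\supset\Xi_3\supset\dots\supset\Xi_N$ such that $b_l$ maps $\Xi_l$ onto $I_1$ for $l\ge3$.

Suppose that $\Xi_l$ has been constructed, with $2\le l\le N$. On it, $D_{l+1}\ge D_3/\bar T^{\,l-2}\ge X/C>\bar T$, and $s_l$ is constant by (6.1). Thus $b_{l+1}$ is continuous there. Where $b_l$ is at the left end of its range, $s_l=b_l$, and (6.2) gives $b_{l+1}=D_{l+1}>\bar T$. Where $b_l$ is at the right end, $b_l-s_l=\omega_2b_l$, and (6.2) and (6.3) give $b_{l+1}\le1+1/\omega_2^2<T$. Hence a compact subinterval is mapped onto $I_1$.

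Choose $\xi\in\Xi_N$ with $b_N=T$. By Step 1 and (6.3), $b_l^2/\nu_l\le C/X$ for $1\le l\le N$. Since $\|g_1\|\to1$ and $(1+C/X)^N\to1$, (6.2) gives (i).

*Step 3: termination.* Search $N$ is exact, so $g_{N+1}$ is an eigenvector of $B_{N+1}$ for the eigenvalue $D_{N+1}$. Thus $b_{N+1}=D_{N+1}$ and $B_{N+2}=I$. Either $g_{N+2}=0$, or the next unit step reaches $0$. This proves (ii).

All these iterations have $b\ge1$, so their first trials are accepted. Each stage starts at $s^i<b$ and advances by at least $\min(\tau^i,\omega_2b/2)$. Hence at most $C$ stages of a search have $\tau^i\ge b$. As $\tau^{i+1}\le T\tau^i$, all its factors are at most $Cb$. Finally $b\|h\|\le\|g\|\le2$, which proves (iii). $\square$

**6.2. Joining the cycles.** At the end of each cycle, we shift the constraint slightly so as to provoke the next spoiled update.

THEOREM 6.2. *Let $E\subset(0,1)$ accumulate at $0$, and let $X:E\to(0,\infty)$ tend to infinity at $0$. There is a $C^\infty$ problem with $n=3$, $m=1$, a strongly convex objective, and a regular solution $x_*=0$, together with a run that starts with the identity matrix, always updates, never tries the correction, and whose nodes converge to $0$. The run consists of cycles associated with numbers $\rho_j\in E$, $\rho_j\to0$. In cycle $j$:*

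(i) *the first iterate has $|c|=\rho_j$ and $\|g\|>\rho_jX(\rho_j)^{-6}$, and the other iterates are feasible;*

(ii) *at least $C^{-1}\ln X(\rho_j)$ consecutive iterates satisfy $\rho_j/4\le\|x_k\|\le3\rho_j$.*

*Proof. Step 1: the problem.* Write $x=(u,v)\in\mathbb R^2\times\mathbb R$. Let $\varphi$ be a smooth function equal to $0$ for $\|x\|\le1$ and to $1$ for $\|x\|\ge2$. With decreasing radii $\epsilon_j$ and vectors $g_0^{(j)}$ of norm at most $1$, chosen below, set

$$(P(x),Q(x))=\sum_{j\ge1}\rho_j\,\varphi(x/\epsilon_j)\,(g_0^{(j)},1),$$

$$f(x)=\tfrac12\|u-v\mathbf e\|^2+\tfrac12v^2-P(x)^\top u,\qquad c(x)=v-Q(x).$$

We take $\rho_j$ so small that the $j$th term has $C^{j+2}$ norm at most $\varepsilon2^{-j}$, for a small fixed $\varepsilon$. Then $P$ and $Q$ are smooth and flat at $0$, $f$ is strongly convex, $\partial_vc\ge\frac12$, and $0$ is a regular solution with $\lambda_*=0$. We use

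$$Z^-=\begin{pmatrix}I_2\\-\nabla_uc^\top/\partial_vc\end{pmatrix},\qquad A^-=\begin{pmatrix}0\\1/\partial_vc\end{pmatrix}.$$

For small $\epsilon_1$, the inequality $\sigma\ge|\lambda(x)|+\bar\sigma$ holds when $\|x\|\le\epsilon_1$.

On the shell $\mathcal R_j=\{2\epsilon_{j+1}<\|x\|<\epsilon_j\}$, the pair $(P,Q)$ equals the constant $(P_j,Q_j)=\sum_{i>j}\rho_i(g_0^{(i)},1)$. The problem there coincides with a quadratic program $\mathrm{QP}_j$, for which

$$g=u-v\mathbf e-P_j,\qquad c=v-Q_j.$$

Its solution is $y_j=(P_j+Q_j\mathbf e,Q_j)$, and we define $y_0$ by the same formula. On the feasible plane of $\mathrm{QP}_j$, the objective is $\frac12\|g\|^2$ plus a constant. Cycle $j$ will lead from $y_{j-1}$ to $y_j$.

*Step 2: the choices.* Suppose that $\epsilon_j$ and the earlier cycles have been chosen, the latter in the coordinates $g$. At $y_{j-1}$, the data of $\mathrm{QP}_j$ are $c=\rho_j$ and $g=\rho_jg_0^{(j)}$. We take $g_0^{(j)}$ of the form (6.4).

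For $j=1$, start at $y_0$ with $B_0(\xi)=I$. For $j>1$, let $\bar g\ne0$ be the last reduced gradient of cycle $j-1$. In $\mathrm{QP}_{j-1}$, the final trial point $y_{j-1}$ passes both tests of the search strictly. The values of $\Theta$ and $g$ given by $\mathrm{QP}_j$ differ from those by $O(\rho_j)$, so both tests still hold for small $\rho_j$. The update then uses

$$\delta=-\bar g,\qquad \gamma=-\bar g+\rho_jg_0(\xi).$$

With $\rho_j=0$ it would return $I$. Hence it returns a matrix $B_0(\xi)$, continuous in $\xi$, with $\|B_0(\xi)-I\|\le C\rho_j\xi^{-5}/\|\bar g\|\le\xi^{-2}$ for small $\rho_j$.

Choose $\rho_j\in E$ small enough for all these requirements, with $\rho_j/\epsilon_j$ below a small fixed constant and $X(\rho_j)$ above the threshold of Lemma 6.1. Then choose $\xi$ by that lemma. Finally, set $\epsilon_{j+1}=\rho_j\varsigma_j/4$, where $\varsigma_j\in(0,1]$ is a lower bound for the norms of $g_1$ and of the finitely many nonzero trial points of the model.

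*Step 3: verification.* These choices give $\rho_j\le\|y_{j-1}\|\le6\rho_j$. Thus $y_{j-1}\in\mathcal R_j$ and $\|y_j\|<\epsilon_{j+1}$. By Lemma 6.1(iii), $\mathcal R_j$ also contains $y_j+\rho_j(g,0)$ when $g$ is $g_1$ or a nonzero trial point of the model.

The unit step $d$ from $y_{j-1}$ lowers $v$ by $\rho_j$ and produces $\rho_j$ times the pair (6.4). It satisfies (3.1), since $\|d\|^2=O(\rho_j^2)$ and $\Theta'(y_{j-1};d)\le-\bar\sigma\rho_j$. It satisfies the curvature test because $g_1^\top\delta_0>0$. The algorithm then follows the model, scaled by $\rho_j$, until it reaches $y_j$. Statements (i) and (ii) follow from Lemma 6.1 and $\|y_j\|\le\rho_j/4$. $\square$

We can now answer the question of section 1. With the convention $\ln0=-\infty$, let

$$\kappa(\phi)=\limsup_{r\downarrow0}\frac{\ln\phi(r)}{\ln r}.$$

COROLLARY 6.3. *Fix the constants of section 3 and a criterion $\phi$. Consider, over all problems and all choices allowed in the search, the runs whose nodes converge to a regular solution.*

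(i) *They all converge R-linearly if and only if $\kappa(\phi)<\infty$.*

(ii) *For the corrected algorithm, they all converge R-superlinearly if and only if $\kappa(\phi)\le1$.*

(iii) *If $\phi=0$, then for every sequence $\varepsilon_k\to0$ one of these runs satisfies $\|x_k-x_*\|\ge\varepsilon_k$ infinitely often.*

*Proof.* A run with criterion $\phi$ has exponent at most $\max(1,\kappa(\phi))$. Sufficiency in (i) and (ii) therefore follows from Theorem 5.1.

If $\phi(\rho)\le\rho X(\rho)^{-6}$ on $E$, the run of Theorem 6.2 is a run with criterion $\phi$, with or without correction. For each $j$, it has an index $k\ge C^{-1}\ln X(\rho_j)$ with $\|x_k\|\ge\rho_j/4$.

If $\kappa(\phi)>1$, we can take $X(\rho)=\rho^{-\epsilon}$ on a suitable set $E$, for some $\epsilon>0$. This gives $\limsup\|x_k\|^{1/k}\ge e^{-C/\epsilon}>0$. If $\kappa(\phi)=\infty$, we can arrange that $\ln X(\rho)/\ln(1/\rho)\to\infty$, which gives $\limsup\|x_k\|^{1/k}=1$. For (iii), take $X(\rho)$ so large that $\varepsilon_k\le\rho/4$ for all $k\ge C^{-1}\ln X(\rho)$. $\square$

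The choice $X(\rho)=\ln(1/\rho)$ gives a run of exponent $1$ in which, for every fixed $l$, $\|x_{k+l}\|\ge\|x_k\|/12$ infinitely often. Hence the conclusion of Theorem 5.1(ii) cannot be improved to $l$-step Q-superlinear convergence for any $l$.

**7. Conclusions.** Under the hypotheses of Theorem 4.1, the reduced Wolfe conditions secure convergence without any update criterion. Near a regular solution, a criterion is needed to guarantee a rate, but a weak one suffices. For example, take $\phi(r)=\mu r$ with any fixed $\mu>0$. The corrected algorithm is then R-superlinearly convergent whenever its nodes converge to a regular solution, and the criterion requires neither a forcing sequence nor a record of past steps.

The slow runs are worst cases. They use carefully tuned nonanalytic data and a particular extrapolation rule. We have not determined whether they also exist for analytic problems, or for the search with all $\tau_k^i=1$.
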